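# Moment-Based Generator Discovery: Polynomial-Time Recovery of Connected Orthogonal Symmetries, up to Phases, from Smoothed Noisy Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-Projected Neural Collapse contracts features along learned skew-symmetric generators. It leaves open whether feature geometry can identify the symmetry that produces within-class variation. We give a polynomial-time answer that is uniform over all closed connected groups $G\subset SO(d)$. The data are unlabeled samples from a mixture of sufficiently many uniformly sampled $G$-orbits, with randomly perturbed prototypes and isotropic Gaussian noise. From polynomially many samples, one singular value decomposition approximates the algebra of all generators tangent to the orbits, up to complex and quaternionic phases. For phase-free actions, which include every representation of $SO(3)$, no ambiguity remains.

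No spectral gap is assumed. The main step proves one: after scalar phases are adjoined to $G$, the discovery operator built from its invariants of degree at most $k$ has gap at least $k^{-2}d^{-10}$, for every $k\ge2$. The phase ambiguity is unavoidable in general, since resolving it can require superexponentially many samples. The moment order used by the algorithm is an absolute constant that we do not compute.

## 1 Introduction

Neural Collapse describes the concentration of features around their class means (Papyan et al., 2020). Symmetry-Projected Neural Collapse (SP-NC; Anonymous, 2027) makes this contraction selective by learning skew-symmetric generators. Its discovery step sees only first and second moments, and its authors do not claim that it identifies a transformation group on natural data. Those moments cannot suffice, because every invariant distribution of an irreducible action has scalar covariance. We ask whether higher moments can identify an arbitrary continuous symmetry at polynomial cost.

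There are three obstacles. The required moment order might grow with the group. A false generator might preserve the relevant invariants up to an exponentially small error. Finally, a dataset supplies just one moment tensor of each order, and these tensors might have accidental near-symmetries. The last two obstacles would defeat an efficient estimator even if exact identifiability were known.

We remove all three for connected orthogonal actions in a smoothed data model. The central argument weights each candidate generator by the reciprocal of its singular value. The resulting Laplacian commutes with the unknown group and therefore preserves its invariants. Evaluating one inner product in two ways then forces a spectral gap.

The paper contributes **(i) a spectral gap** at every degree $k\ge2$, for every closed connected group with its scalar phases adjoined; **(ii) a recovery guarantee** up to phases for smoothed noisy orbit mixtures, with polynomial exponents independent of the group; and **(iii) a lower bound** showing that no estimator can always resolve the phases with polynomially many samples. Proofs are in Appendix A.

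## 2 Related work

Generators have been learned adversarially (Yang et al., 2023) and as null vectors of data-dependent operators (Moskalev et al., 2022; Cahill et al., 2023; Ennes & Tinarrage, 2023; Chen, 2026; Karjol et al., 2026). Our estimator belongs to the second family. Its new feature is a guarantee that controls both the kernel and the conditioning uniformly in the group. Soleymani et al. (2026) give polynomial-time discovery within a known finite reference group and leave compact Lie groups for future work.

Orbit recovery uses moments to estimate a signal when the group is known (Bandeira et al., 2023). We use the same observation model, and their moment-matching method for lower bounds, but estimate the symmetry itself. Perturbing prototypes follows the smoothed analysis of tensor methods (Bhaskara et al., 2014).

Solomon (2006) and Schwarz (2007) study groups that share all their invariants. Garibaldi & Guralnick (2015) study stabilizers of individual invariants of simple groups. Zeier & Zimborás (2015) detect proper subalgebras from the commutant of the full tensor square, which contains information that moments of a single vector lack. Gorodski et al. (2019) prove a dimension-free diameter gap for quotients of spheres. Generating all invariants can require exponential degree (Derksen & Makam, 2020), so general degree bounds do not give efficient discovery. Our kernel calculation uses Onishchik's (1962, 1994) theory of factorizations.

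## 3 Method and Theory

### 3.1 Setup and objective

Let $V=\mathbb R^d$ with $d\ge2$. Let $G\subset SO(d)$ be closed and connected, with Lie algebra $\mathfrak g$. Groups with the same orbits have the same invariant distributions. The target is therefore the *orbit algebra*
$$\mathfrak o(G)=\{L\in\mathfrak{so}(d): Lx\in\mathfrak gx\text{ for all }x\}.$$

Let $\mathcal P_k$ be the polynomials of degree at most $k$ with no constant term. We identify them with tuples of symmetric tensors and use Frobenius norms. A generator acts by the skew-adjoint derivation $Lf=-\langle\nabla f,Lx\rangle$, and $\|Lf\|\le k\|L\|\|f\|$. Write $\mathcal I_k(G)\subset\mathcal P_k$ for the invariants.

**Phases.** A simple ideal of a subalgebra $\mathfrak h\subset\mathfrak{so}(d)$ is a *quaternionic phase* if it is isomorphic to $\mathfrak{su}(2)$ and splits $V$ into trivial modules and copies of $\mathbb H$. The *phase ideal* $\mathfrak p(\mathfrak h)$ is the sum of these ideals and the center of $\mathfrak h$.

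Call $G$ *phase-free* if every irreducible summand $E$ of $V$ is of real type, and no $\mathfrak{su}(2)$ ideal of $\mathfrak g$ splits any such $E$ into copies of $\mathbb H$. Every representation of $SO(3)$, or of a product of groups $SO(2n+1)$, is phase-free.

Let $\mathfrak z$ and $\mathcal S$ be the skew and symmetric matrices commuting with $G$. Let $\mathfrak z_0\subset\mathfrak z$ consist of the elements that also commute with $\mathcal S$. By Schur's lemma, $\mathfrak z_0$ consists of the imaginary scalars on each isotypic component that is complex, or quaternionic of multiplicity one. Define
$$G^+=G\cdot\exp\mathfrak z_0,\qquad \mathfrak h_k=\{L\in\mathfrak{so}(d): L\,\mathcal I_k(G^+)=0\}.$$
Then $\mathfrak o(G)\subset\mathfrak h_k$. For phase-free groups, $G^+=G$.

**Data model.** Fix arbitrary centers $\bar p_1,\dots,\bar p_C$ in the unit ball and a $G$-invariant law $\nu_0$ on that ball. Fix weights summing to one, with $w_0\ge0$ and $w_1,\dots,w_C\ge w>0$. Draw prototypes $p_c=\bar p_c+\rho\zeta_c$ once, where $0<\rho\le1$. Then observe independent samples
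$$h=x+\sigma\xi,\qquad x\sim w_0\nu_0+\sum_{c=1}^Cw_c\,\mathrm{Unif}(Gp_c).\tag{1}$$
The vectors $\zeta_c$ and $\xi$ are independent standard Gaussians. Each orbit may be regarded as a class, but labels are not observed and the classes need not be separated.

### 3.2 Algorithm

Let $D$ be the absolute constant of Theorem 2 below.

**Algorithm 1** Moment-based generator discovery

1. From $N$ samples, compute $\hat m=\frac1N\sum_i(h_i,h_i^{\otimes2},\dots,h_i^{\otimes(D+14)})$.
2. Compute the singular value decomposition of $L\mapsto L\hat m$ on $\mathfrak{so}(d)$.
3. Return the span $\hat{\mathfrak h}$ of the right singular vectors with singular value at most $N^{-1/4}$.

The cost is $Nd^{O(1)}$ arithmetic operations and one decomposition of size $d^{O(1)}$. The algorithm is not given the group, its dimension, or the noise level.

### 3.3 A spectral gap at every degree

**Theorem 1 (Uniform spectral gap).** *Let $G\subset SO(d)$ be closed and connected, let $k\ge2$, and let $\{f_j\}$ be an orthonormal basis of $\mathcal I_k(G^+)$. Every $L\in\mathfrak{so}(d)$ satisfies*
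$$\sum_j\|Lf_j\|^2\ \ge\ k^{-2}d^{-10}\operatorname{dist}(L,\mathfrak h_k)^2.$$

Thus a generator that nearly preserves these invariants is near one that preserves them exactly. The proof (Appendix A.2) uses no classification.

### 3.4 The kernel at an absolute degree

**Theorem 2 (Identification up to phases).** *There is an absolute constant $D$ such that, for every $d$, every closed connected $G\subset SO(d)$, and every $k\ge D$,*
$$\mathfrak h_k=\mathfrak o(G)+\mathfrak p(\mathfrak h_k).$$
*If $G$ is phase-free, then $\mathfrak p(\mathfrak h_k)=0$.*

These invariants need not separate orbits. For example, separating generic symmetric $n\times n$ matrices under conjugation requires degree $n$.

### 3.5 Recovery from noisy samples

**Theorem 3 (Polynomial-time recovery).** *There is an absolute constant $A$ with the following property. Let $G\subset SO(d)$ be closed and connected, and put $k=D+14$. Assume model (1) with $C\ge2k\dim\mathcal I_k(G)$. For $\varepsilon,\beta\in(0,1)$, suppose*
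$$N\ \ge\ \Lambda^A,\qquad \Lambda=\frac{d(1+\sigma)}{\rho\,w\,\varepsilon\,\beta}.$$
*With probability at least $1-\beta$ over the prototypes and samples:*

*(i) every unit element of $\mathfrak o(G)$ is within $\varepsilon$ of $\hat{\mathfrak h}$;*

*(ii) every unit element of $\hat{\mathfrak h}$ is within $\varepsilon$ of $\mathfrak o(G)+\mathfrak p(\mathfrak h_D)$.*

*If $G$ is phase-free, the projectors onto $\hat{\mathfrak h}$ and $\mathfrak o(G)$ therefore differ by at most $\varepsilon$ in operator norm.*

Since $\dim\mathcal I_k(G)\le\binom{d+k}{k}$, polynomially many prototypes suffice for every group. The recovered generators also give the selective contraction sought by SP-NC, now on polynomial features.

**Corollary 1 (Selective contraction).** *In the phase-free case of Theorem 3, let $\{L_a\}$ be an orthonormal basis of $\hat{\mathfrak h}$. On every $\mathcal P_j$, the Laplacian $\sum_aL_a^\top L_a$ is within $j^2d^2\varepsilon$, in operator norm, of a positive-semidefinite operator with kernel $\mathcal I_j(G)$ and spectral gap at least $d^{-3}$.*

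## 4 Scope: phases and failure modes

Let $\mathbb F\in\{\mathbb C,\mathbb H\}$ and $V=\mathbb F^n$. Let $G$ act by $x_i\mapsto g_ix_ig_{i+1}^{-1}$, with unit scalars $g_i$ and cyclic indices. Let $G'\supset G$ act by $x_i\mapsto g_ix_ig_i'$, with independent unit scalars.

**Proposition 1 (Phases can be statistically invisible).** *For either field, $\mathfrak o(G)\subsetneq\mathfrak o(G')$. There are instances of model (1) for these groups, with enough prototypes for Theorem 3, $\sigma=1$, and $1/\rho,1/w\le d^{O(1)}$, that have the following property. If $N=o(\sqrt{n!})$, the total variation distance between their $N$-sample laws tends to zero as $n\to\infty$.*

In the quaternionic case $G$ is semisimple, so excluding tori alone would not suffice.

The guarantee is a complexity result with large, uncomputed exponents. Necessarily $D\ge8$: the half-spin action of $\mathrm{Spin}(16)$ on $\mathbb R^{128}$ has the invariant degrees of $E_8$, which begin $2,8$. We assume a linear orthogonal action and uniform sampling along orbits. We do not analyze the SP-NC training loop or encoders that fail to expose the action.

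## 5 Conclusion

For smoothed noisy orbit mixtures, connected orthogonal symmetry can be recovered in polynomial time up to orbit equivalence and phases. The necessary conditioning follows from the group structure and the perturbation of the prototypes. Practical exponents and an extension to disconnected groups are not addressed here.

## A Proofs

### A.1 Conventions and preliminary lemmas

Modules are real, orthogonal and finite-dimensional. We write $\mathfrak s_x$ for a stabilizer and $\mathfrak g^+$ for the Lie algebra of $G^+$. Invariants separate the orbits of a compact group, so $\mathfrak o(G)$ is the annihilator of all invariants. In particular, it suffices to check $Lx\in\mathfrak gx$ on a dense set.

Call $Z\in\mathfrak{so}(d)$ *integral* if $e^{2\pi Z}=I$ and $\|Z\|^2\le d^3$.

**Lemma 1 (Casimir bound).** *Every simple subalgebra of $\mathfrak{so}(d)$ is spanned by integral elements, as is $\mathfrak g^+$. If a subalgebra with orthonormal basis $\{Z_a\}$ is so spanned, then $-\sum_aZ_a^2\succeq d^{-3}$ on each of its nontrivial irreducible submodules in a tensor power of $V$.*

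*Proof.* A compact coroot has eigenvalues $ij$ with $j\in\mathbb Z$ and $|j|<d$, and its conjugates span the simple algebra. The center of $\mathfrak g$ lies in $\mathfrak z_0$, which is spanned by unit imaginary scalars on isotypic components. This proves the first sentence.

On a nontrivial irreducible submodule, some integral $Z$ acts nontrivially, hence with operator norm at least one. The Casimir is scalar there and dominates $-Z^2/\|Z\|^2$. ∎

**Lemma 2 (Independent quadrics).** *Let a compact group act irreducibly on $E$. Let $W$ be a submodule of symmetric operators with $(\dim W)^2\le\dim E$. Then the image of $q_W:E\to W^*$, $q_W(x)(B)=\langle Bx,x\rangle$, has nonempty interior.*

*Proof.* We use the rank argument of Brešar & Šemrl (1999). Choose $x$ maximizing $\dim Wx$, and suppose $Bx=0$ with $0\ne B\in W$. Then $By\in Wx$ for all $y$. Otherwise $W(x+ty)$, for small $t\ne0$, would contain a perturbed basis of $Wx$ and the independent vector $By$.

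Thus $\operatorname{rank}B<\dim W$. The ranges of the conjugates of $B$ span a nonzero invariant subspace of dimension less than $(\dim W)^2$, a contradiction. Hence $B\mapsto Bx$ is injective, and $dq_W(x)$ is onto. ∎

**Lemma 3.** *Let a simple algebra $\mathfrak s$ act nontrivially and irreducibly on $E$. If every $X^2|_E$, $X\in\mathfrak s$, commutes with $\mathfrak s$, then $\mathfrak s\cong\mathfrak{su}(2)$ and $E\cong\mathbb H$.*

*Proof.* For $X\ne0$, the operator $X^2$ is a nonzero scalar. No nonzero Cartan element can annihilate a weight, so the rank is one. All weights have equal absolute value, which forces spin one-half. ∎

### A.2 Proof of Theorem 1

Replace $G$ by $G^+$. This leaves $\mathcal S$ unchanged, and the new group satisfies $\mathfrak z_0\subset\mathfrak g\subset\mathfrak h_k$.

Let $T:\mathcal I_k(G)\to\mathcal P_k$ be the inclusion, so that $\|LT\|^2=\sum_j\|Lf_j\|^2$. This quadratic form is $\operatorname{Ad}G$-invariant and has kernel $\mathfrak h_k$. Choose an orthonormal eigenbasis $\{X_i\}$ of $\mathfrak h_k^\perp$, adapted to a decomposition of the eigenspaces into irreducible $G$-modules. Write
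$$X_iT=s_ie_i,\qquad s_i>0,\qquad \{e_i\}\text{ orthonormal}.$$
We must show that $s_i\ge k^{-1}d^{-5}$.

*Step 1 (a weighted Laplacian).* On $\mathcal P_k$ put $\Delta=-\sum_iX_i^2/s_i$. This positive-semidefinite operator commutes with $G$, so it preserves invariants. Thus $\Delta T=TR$, where $R=T^*\Delta T\succeq0$ and $\operatorname{Tr}R=\sum_is_i$. A unit invariant $f$ satisfies $\|X_if\|\le\min(k,s_i)$. Therefore $\|R\|_{\rm op}\le kd^2$.

*Step 2 (two evaluations).* For $g\in O(d)$,
$$\langle gT,\Delta T\rangle=\operatorname{Tr}R-\tfrac12\|(gT-T)R^{1/2}\|^2\ \ge\ \sum_is_i-\tfrac12kd^2\|gT-T\|^2.$$
On the other hand, $X_igT=\sum_l\langle X_i,gX_lg^{-1}\rangle\,s_l\,ge_l$. Cauchy–Schwarz and Bessel's inequality give
$$\langle gT,\Delta T\rangle=\sum_ls_l\sum_i\langle X_i,gX_lg^{-1}\rangle\langle ge_l,e_i\rangle\ \le\ \sum_ls_l\,\|P_{\mathfrak h_k^\perp}(gX_lg^{-1})\|.$$
For unit $X$ we have $\|P_{\mathfrak h_k^\perp}X\|\le1-\frac12\|P_{\mathfrak g}X\|^2$. Comparing the two evaluations yields
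$$\sum_ls_l\,\|P_{\mathfrak g}(gX_lg^{-1})\|^2\ \le\ kd^2\,\|gT-T\|^2.\tag{2}$$

*Step 3 (nontrivial modules).* Let $Y=X_i$ lie in a nontrivial module, and let $\{Z_a\}$ be an orthonormal basis of $\mathfrak g$. Set $g=e^{tY}$ in (2), divide by $t^2$, and let $t\to0$. This gives
$$\sum_{l,a}s_l\langle X_l,[Z_a,Y]\rangle^2\le kd^2s_i^2.$$
Each $[Z_a,Y]$ lies in the same eigenspace as $Y$. The left side is therefore $s_i\sum_a\|[Z_a,Y]\|^2$, which is at least $s_id^{-3}$ by Lemma 1. Hence $s_i\ge k^{-1}d^{-5}$.

*Step 4 (trivial modules).* Now $Y=X_i$ lies in $\mathfrak z\cap\mathfrak z_0^\perp$. This space is an orthogonal sum of simple ideals of $\mathfrak z$ and copies of $\mathfrak{so}(2)$ supported on distinct isotypic components.

The quadratic invariants contribute $\sum_B\|[Y,B]\|^2$, where $B$ runs over an orthonormal basis of $\mathcal S$. The listed ideals are orthogonal for this $\operatorname{ad}\mathfrak z$-invariant form, and on each it is a multiple of $\|Y\|^2$. Each ideal contains an integral element acting nontrivially on $\mathcal S$, so the multiple is at least $d^{-3}$. Thus $s_i^2\ge d^{-3}$. ∎

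### A.3 Proof of Theorem 2: large ideals

Write $\mathfrak s(n)=\mathfrak{so}(n),\mathfrak{su}(n),\mathfrak{sp}(n)$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. Its natural module is $\mathbb F^n$. Throughout this subsection, $n$ exceeds an absolute constant. Let $\mathcal H$ be the irreducible module of traceless Hermitian matrices, also viewed as Hermitian matrices modulo scalars.

For a vector $x$ in an $\mathfrak s(n)$-module, write the form $Q_x(X)=\|Xx\|^2$ as $\sum_a\langle Y_a,X\rangle^2$ with $Y_a\in\mathfrak s(n)$. Define
$$\phi(x)=\sum_aY_aY_a^*\in\mathcal H.$$
This is a linear function of $Q_x$, so $\phi$ is quadratic and equivariant.

**Lemma 4 (Small modules).** *Let $U\ne0$ be an $\mathfrak s(n)$-module whose irreducible summands are nontrivial and have dimension at most $n^9$. Then $\phi\ne0$. Unless $U\cong\mathbb F^n$, there are orthonormal $x_1,x_2$ with*
$$\phi(ax_1+bx_2)=a^2B_1+b^2B_2,$$
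*where $B_1,B_2$ are nonzero and supported on disjoint blocks of size at most 18.*

*Proof.* Suppose $x\ne0$ is fixed by a block $\mathfrak s(n-m)$ with $m\le18$. Equivariance gives $\sum_aY_aY_a^*=\operatorname{diag}(B,cI_{n-m})$. Each $Y_a$ is orthogonal to the block algebra. Its lower diagonal block is therefore zero or, over $\mathbb C$, a scalar block of norm at most that of its upper diagonal block. Consequently $c(n-m)\le\operatorname{Tr}B$. Since $Q_x\ne0$ and $n>2m$, the matrix is not scalar. So $\phi(x)$ has a nonzero representative supported on the other $m$ coordinates.

This covers $U=\mathbb F^n$. If $U$ contains two copies of $\mathbb F^n$, take the first and second coordinate vectors in orthogonal copies.

Otherwise, choose a summand that is not natural, and a highest weight $\lambda$ of its complexification. It has $r\ge(n-1)/2$ standard coordinates, and its Weyl orbit has at most $n^9$ elements. All but nine coordinates are equal, since otherwise permutations give at least $\binom r{10}>n^9$ weights. For $\mathfrak{so}$ and $\mathfrak{sp}$, counting sign changes forces the common value to be zero. For $\mathfrak{su}$, normalize it to zero. Thus $\lambda$ is an integer vector with $\|\lambda\|_1\ge2$.

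Take Weyl conjugates $\lambda_1,\lambda_2$ with disjoint supports. Let $x_i$ be a normalized nonzero real or imaginary part of a weight vector for $\lambda_i$. Root vectors for roots orthogonal to an extremal weight kill its weight vectors, so the first paragraph applies to $x_i$. The cross terms of $\phi$ and of the inner product have weights $\pm\lambda_1\pm\lambda_2$, of $\ell_1$-norm at least four. Weights of $\mathcal H$ have $\ell_1$-norm at most two, so these terms vanish. ∎

**Lemma 5 (Radial quartics).** *Let $K\subset SO(U)$ be closed and connected, with $\dim U$ sufficiently large. Suppose every homogeneous quartic invariant is a multiple of $|x|^4$. Then $U$ is the natural module of a classical simple ideal of $\mathfrak k$.*

*Proof.* Squaring quadratic invariants shows that $U$ is irreducible. Let $W$ be a submodule of symmetric operators that properly contains $\mathbb RI$, with traceless part $W_0$. The quartic $\|q_{W_0}\|^2$ is radial, so Lemma 2 forces $(\dim W)^2>\dim U$.

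If $\mathfrak k$ had two quaternionic phases, $I$ and their products $X_1X_2$ would span such a $W$ of dimension at most ten. If its semisimple part were zero or a single phase, then $\dim U\le4$. Thus $\mathfrak k$ has a simple ideal $\mathfrak n$ that is not a phase.

By Lemma 3, we may take $W=\operatorname{span}\{I,X^2:X\in\mathfrak n\}$. Hence $\dim U<(\dim\mathfrak n)^4$. It follows that $\mathfrak n=\mathfrak s(n)$ with $n$ large, and $\dim U\le81n^8\le n^9$. The ideal has no fixed vectors in $U$, and $\|\phi\|^2$ is a $K$-invariant quartic. If $U$ were not natural, Lemma 4 would make $\|tB_1+(1-t)B_2\|$ constant on $[0,1]$. This is impossible because $B_1\ne B_2$ in $\mathcal H$. ∎

**Lemma 6 (A covariant of bounded degree).** *If $\mathfrak s(n)$ acts nontrivially on $V$, there is a nonzero equivariant polynomial map $\Phi:V\to\mathcal H$ of degree at most four that depends only on $Q_x$. Unless the nontrivial part of $V$ is $\mathbb F^n$, the Zariski closure of its image contains the class of a matrix of rank between 2 and 36.*

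*Proof.* If all summands have dimension at most $n^9$, use $\phi$ and Lemma 4.

Otherwise, let $E$ be a larger summand. By Lemma 3, some nontrivial irreducible $W\subset\operatorname{Sym}^2\mathfrak s(n)$ injects into the symmetric operators on $E$ through $X\otimes X\mapsto X^2$. Let $q(x)$ be the projection of $Q_x$ to $W$. Since $\dim W\le9n^4$, Lemma 2 shows that $q(V)$ has nonempty interior.

The module $W$ is not natural. For $\mathfrak{su}$ and $\mathfrak{sp}$, the center of the group acts trivially on $W$. For $\mathfrak{so}(n)$ with $n>5$, there are no invariant tensors of order five. Apply Lemma 4 to $W$ and set $\Phi=\phi\circ q$. ∎

From now on, $H$ is the compact connected group with Lie algebra $\mathfrak h=\mathfrak h_k$, and $k\ge8$. The groups $G^+\subset H$ have the same invariants through degree $k$.

**Lemma 7 (Large ideals).** *There is an absolute $m_0$ such that every simple ideal $\mathfrak s\subset\mathfrak h$ with $\dim\mathfrak s>m_0$ contains a simple ideal $\mathfrak n$ of $\mathfrak g$ with $\mathfrak nx=\mathfrak sx$ for all $x$. No other simple ideal of $\mathfrak g^+$ of rank at least two projects nontrivially to $\mathfrak s$.*

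*Proof.* We have $\mathfrak s=\mathfrak s(n)$, with classical group $S$. Let $K\subset S$ be the closed connected subgroup corresponding to the projection of $\mathfrak g^+$. The other ideals of $\mathfrak h$ leave $\Phi$ unchanged. If $F$ is a $K$-invariant polynomial of degree at most two on $\mathcal H$, then $F\circ\Phi$ is $G^+$-invariant, hence $H$-invariant. Thus
$$F\text{ is constant on each }S\text{-orbit in the Zariski closure of }\Phi(V).\tag{3}$$

*Step 1 (the projection is large).* For $j=1,2$, consider the harmonic polynomials of degree $2j$ on $\mathbb F^n$ that are invariant under unit scalars. They form an irreducible $S$-module, a Laplace eigenspace of projective space (Helgason, 1984).

Suppose this module contains a nonzero $K$-invariant $p$. Take $0\ne B\in\Phi(V)$. The prime polynomial $|u|^2$ does not divide $(u^*Bu)^j$, so the latter has a nonzero harmonic component of degree $2j$. By irreducibility,
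$$F(B)=\int_{|u|=1}p(u)(u^*Bu)^j\,du$$
is not identically zero on the orbit of $B$. Its mean there is zero, contradicting (3).

Lemma 5 therefore applies to the connected group generated by $K$ and $\operatorname{Im}\mathbb F$. Some simple ideal $\mathfrak n$ of $\mathfrak g^+$ projects to a classical algebra $\mathfrak n_0$ whose natural module is $\mathbb F^n$. Its commutant is a division algebra $\mathbb F'\supset\mathbb F$, and the remaining ideals project into $\operatorname{Im}\mathbb F'$. This proves the last assertion. Also $\dim\mathfrak n\ge\frac14\dim\mathfrak s$, so $\mathfrak n$ is not in $\mathfrak z_0$ and is an ideal of $\mathfrak g$.

*Step 2 (equal tangent spaces).* We claim that $\mathfrak n_0x=\mathfrak sx$. If $\mathbb F'=\mathbb F$, the algebras coincide. If the nontrivial part of $V$ is $\mathbb F^n$, both groups are transitive on its spheres.

In any other case, Lemma 6 supplies $B=\sum_{j=1}^rb_ju_ju_j^*$, with $2\le r\le36$, $b_j\ne0$, and $\{u_j\}$ orthonormal. Let $P$ average real symmetric operators over conjugation by the unit scalars of $\mathbb F'$. Then $F(B)=\|PB\|^2$ is $K$-invariant. The map $P$ sends the projector onto $u\mathbb F$ to a fixed positive multiple of the projector onto $u\mathbb F'$.

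The group $S$ is transitive on orthonormal $r$-frames. Choose a frame whose $\mathbb F'$-lines are mutually orthogonal. Then replace $u_2$ by a unit vector in $u_1\mathbb F'$ orthogonal to $u_1\mathbb F$. This changes $F$ by a nonzero multiple of $b_1b_2$, contradicting (3).

*Step 3 (no second projection).* Suppose $\mathfrak n$ projects nontrivially to another simple ideal $\mathfrak s'$. For $m_0$ large, Step 1 applies to $\mathfrak s'$ as well. Thus $\mathcal H(\mathfrak n)$ is a common $G^+$-submodule of $\mathcal H(\mathfrak s)$ and $\mathcal H(\mathfrak s')$. Let $P_1,P_2$ be the projections onto it, and let $\Phi'$ be the covariant for $\mathfrak s'$.

The polynomial $\langle P_1\Phi(x),P_2\Phi'(x)\rangle$ is $G^+$-invariant and has degree at most eight. It is nonzero: both covariants are nonzero at some $x$, the two ideals move them independently, and their orbits span the respective modules. But its average over the group of $\mathfrak s$ is zero, contradicting $H$-invariance. Hence $\mathfrak n=\mathfrak n_0\subset\mathfrak s$. ∎

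### A.4 Proof of Theorem 2: bounded ideals

For a compact Lie algebra $\mathfrak a$ and $j\ge3$, let $\pi_j(\mathfrak a)$ be the rational homotopy group of a corresponding connected group. It is additive over ideals and vanishes for abelian algebras. For $\mathfrak{su}(2)$ it vanishes when $j>3$. For any simple algebra of higher rank, it is nonzero for some $j>3$. A nonzero homomorphism of simple algebras induces an isomorphism on $\pi_3\cong\mathbb Q$.

We use two results of Onishchik (1962, 1994). Let $\mathfrak a,\mathfrak b$ be Lie algebras of closed subgroups of a compact connected semisimple group with algebra $\mathfrak s$.

- **(O1)** $\mathfrak s=\mathfrak a+\mathfrak b$ if and only if $\pi_j(\mathfrak a)\oplus\pi_j(\mathfrak b)\to\pi_j(\mathfrak s)$ is onto for every $j\ge3$.
- **(O2)** If $\mathfrak s=\mathfrak a+\mathfrak b$ is simple and both summands are proper, then each has exactly one simple ideal of rank at least two. This is read from his list of factorizations.

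**Lemma 8 (Generator energies).** *For each compact simple $\mathfrak s$ there is $\ell$ with the following property. For any module $V$, let $\psi(x)$ be the tuple of polynomials $X\mapsto\|X^jx\|^2$ on $\mathfrak s$, for $1\le j\le\ell$. Put $\mathfrak l=\mathfrak s_{\psi(x)}\supset\mathfrak s_x$. For $x$ in a dense open set, every simple ideal of $\mathfrak l$ of rank at least two lies in $\mathfrak s_x$. If the action is neither trivial nor a quaternionic phase, then also $\mathfrak l\ne\mathfrak s$.*

*Proof.* Let $m=\dim\mathfrak s$, and take $\ell\ge m$. For irreducible $E$, put
$$W=\operatorname{span}\{X^{2j}|_E:X\in\mathfrak s,\ 1\le j\le m\}.$$
Its dimension is bounded in terms of $\mathfrak s$. Let $e$ be a root vector for the highest root $\theta$. All but finitely many $E$ satisfy both $\dim E\ge(\dim W)^2$ and $e^{2m}\ne0$ on $E_{\mathbb C}$.

For such $E$, the operators $e^{2j}\in W_{\mathbb C}$ are highest weight vectors with distinct self-dual weights $2j\theta$. So $W$ has at least $m$ nontrivial summands, each faithful. Choosing one vector in each successively reduces the stabilizer to zero. Having zero stabilizer is a Zariski-open condition, so by Lemma 2 some $q_W(x)$ has it. If $V$ contains such an $E$, then $\mathfrak l=0$ on a dense open set.

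Otherwise, all summands of $V$ come from a finite list. The unital associative algebra generated by $\mathfrak s$ is $\bigoplus_E\operatorname{End}_{\mathbb F_E}(E)$, which has bounded dimension. By the Poincaré–Birkhoff–Witt theorem and polarization, its symmetric part is spanned by the $X^{2j}$ with $0\le j\le\ell$, for a fixed $\ell$.

Write the isotypic components of $x$ as matrices $x_E$ over $\mathbb F_E$. Then $\mathfrak l$ commutes with every $x_Ex_E^*$. Generically, the nonzero eigenvalues of these matrices are simple. Acting on their eigenlines maps $\mathfrak l$ into a sum of algebras $\operatorname{Im}\mathbb F_E$, with kernel $\mathfrak s_x$. This proves the first assertion.

Finally, if $\mathfrak l=\mathfrak s$ on a nonempty open set, then every $X^2$ commutes with $\mathfrak s$. Lemma 3 gives the second assertion. ∎

**Lemma 9 (Finiteness).** *For a compact connected semisimple group $S$ and a module $Y$, there is $\delta$ with the following property. If a closed connected $K\subset S$ has all its invariants of degree at most $\delta$ constant on an orbit $Sy$, then $\mathfrak s=[\mathfrak k,\mathfrak k]+\mathfrak s_y$.*

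*Proof.* Enlarge $K$ to $\bar K$, the product of $[K,K]$ and a maximal torus of its centralizer. There are finitely many conjugacy classes of semisimple subalgebras, hence of groups $\bar K$. Let $\delta$ bound the degrees of generators of their invariant rings. The hypothesis gives $\bar Ky=Sy$. By (O1), the central torus can be discarded. ∎

*Proof of Theorem 2.* Let $\mathcal B$ be the set of simple ideals of $\mathfrak h$ that have dimension at most $m_0$ and are not phases. Fix $x$ in the dense open set where Lemma 8 holds for all of them.

For $I\subset\mathcal B$ with $|I|\le m_0+1$, the map $(\psi_{\mathfrak s})_{\mathfrak s\in I}$ is quadratic and $H$-equivariant. The group $H$ acts on its target through the product of the adjoint groups of these ideals. This product and its target module come from a finite list independent of $G$ and $d$. Let $D$ be the maximum of 8 and twice the corresponding constants in Lemma 9. For $k\ge D$, pulling invariants back to $V$ gives
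$$\bigoplus_{\mathfrak s\in I}\mathfrak s=\operatorname{pr}_I[\mathfrak g^+,\mathfrak g^+]+\bigoplus_{\mathfrak s\in I}\mathfrak l_{\mathfrak s}.\tag{4}$$

*Step 1 (rank at least two).* Let $\mathfrak s\in\mathcal B$ have rank at least two. By (4) and (O2), exactly one simple ideal $\mathfrak n$ of $\mathfrak g^+$ of rank at least two projects nontrivially to it. This ideal lies in $\mathfrak g$. Let $J$ be the set of simple ideals of $\mathfrak h$ to which $\mathfrak n$ projects nontrivially. Lemma 7 gives $J\subset\mathcal B$.

Take a nonempty $I\subset J$ with $|I|\le m_0+1$. By (4), (O1) and Lemma 8, the map
$$\pi_j(\mathfrak n)\oplus\bigoplus_{\mathfrak t\in I}\pi_j(\mathfrak t_x)\longrightarrow\bigoplus_{\mathfrak t\in I}\pi_j(\mathfrak t)\tag{5}$$
is onto for $j>3$. We show that it is also onto for $j=3$. This is immediate if $|I|=1$ or if every $\mathfrak t_x$ is nonabelian.

Suppose instead that $\mathfrak t\ne\mathfrak t'$ lie in $I$ and $\mathfrak t_x$ is abelian. Then $\pi_j(\mathfrak n)\to\pi_j(\mathfrak t)$ is onto for all $j\ge3$, so $\mathfrak n\to\mathfrak t$ is an isomorphism by (O1). Consider targets in (5) with zero $\mathfrak t$-component. They show that $\pi_j(\mathfrak t'_x)\to\pi_j(\mathfrak t')$ is onto for $j>3$. Hence $\mathfrak t'_x$ is nonabelian, and this map is onto for $j=3$ too. By (O1), $\mathfrak t'_x=\mathfrak t'$, contradicting Lemma 8.

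Now (O1) gives $\bigoplus_I\mathfrak t=\operatorname{pr}_I\mathfrak n+\bigoplus_I\mathfrak t_x$. Counting dimensions yields $|I|\le\dim\mathfrak n\le m_0$. Therefore $|J|\le m_0$, and we may take $I=J$. Since $\operatorname{pr}_J\mathfrak n=\mathfrak n$, we obtain $\mathfrak sx\subset\mathfrak nx$. Together with Lemma 7, this puts every simple ideal of $\mathfrak h$ of rank at least two in $\mathfrak o(G)$.

*Step 2 (rank one).* If $\mathfrak s\in\mathcal B$ has rank one, then $\dim\mathfrak l_{\mathfrak s}\le1$. By (4), an ideal $\mathfrak n\cong\mathfrak{su}(2)$ of $\mathfrak g^+$ projects onto it. This ideal cannot project onto a second rank-one member of $\mathcal B$, since (4) would give $6\le3+2$.

Because $\mathfrak s$ has a summand of spin at least one, so does $\mathfrak n$, by the Clebsch–Gordan rule. Thus $\mathfrak n$ is not in $\mathfrak z_0$ and lies in $\mathfrak g$. Its other projections lie in $\mathfrak p(\mathfrak h)$ or in ideals already shown to be in $\mathfrak o(G)$. Hence $\mathfrak s\subset\mathfrak o(G)+\mathfrak p(\mathfrak h)$, proving the stated equality.

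*Step 3 (phase-free groups).* Quadratic invariants force $H$ to preserve each $G$-irreducible subspace $E$. The center of $\mathfrak h$ acts on $E$ by skew $G$-endomorphisms, which vanish in real type.

Suppose a quaternionic phase acts nontrivially on $E$, so that $E_{\mathbb C}=\mathbb C^2\otimes F$. Irreducibility under $G$ forces an $\mathfrak{su}(2)$ ideal $\mathfrak n\subset\mathfrak g$ to project onto this phase. The module $E_{\mathbb C}$ is $\mathfrak n$-isotypic, so the Clebsch–Gordan rule forces $\mathfrak n$ to act trivially on $F$. This contradicts phase-freeness. ∎

### A.5 Proof of Theorem 3 and Corollary 1

Put $\mathcal I=\mathcal I_k(G)$ and $r=\dim\mathcal I$. Let $m=\mathbb E[(x,\dots,x^{\otimes k})\mid p]\in\mathcal I$ be the noiseless moments. Then
$$\langle m,f\rangle=w_0\int f\,d\nu_0+\sum_cw_cf(p_c)\qquad(f\in\mathcal I).$$
For $f\in\mathcal I$, define the $G$-equivariant map $M_f:L\mapsto Lf$. Let $\partial_\alpha$ range over the derivatives in the prototype coordinates.

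In this subsection, $B$ denotes a bound $\Lambda^{O(1)}$ that may increase between occurrences. It never depends on $N$ or on the threshold $\eta$ below. Note that $C\le1/w\le\Lambda$.

*Step 1 (the prototypes move $m$ in every invariant direction).* With probability at least $1-\beta/3$,
$$\sum_\alpha\langle\partial_\alpha m,f\rangle^2=\sum_cw_c^2\|\nabla f(p_c)\|^2\ \ge\ \|f\|^2/B\qquad\text{for all }f\in\mathcal I.\tag{6}$$

To prove this, fix a unit $f$. The substitution $p_c=\bar p_c+\rho\zeta_c$ and the change to Hermite coordinates alter coefficient norms by at most $B$. Some coordinate of $\nabla f(p_c)$ thus has $L^2$ norm at least $1/B$. Carbery & Wright (2001) prove that a polynomial $q\neq0$ of degree at most $k$ in Gaussian variables satisfies $\Pr(|q|\le t\|q\|_{L^2})\le O(k)t^{1/k}$. Therefore
$$\Pr(\|\nabla f(p_c)\|\le2t)\le(Bt)^{1/k}.$$

Except with probability $\beta/6$, all maps $f\mapsto\nabla f(p_c)$ are $B$-Lipschitz. Take a $(t/B)$-net of the unit sphere with at most $(3B/t)^r$ points, and use $2kr$ independent prototypes. The probability that some unit $f$ has all its gradients at most $t$ is bounded by $\beta/6+(3B^3t)^r$. Choosing $t=\beta/(18B^3)$ proves (6).

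*Step 2 (small singular values have small derivatives).* Fix $0<\eta\le1$. Let $\Pi$ project onto the right singular vectors of $M_m$ with singular value at most $\eta$. Let $Q$ project onto the orthogonal complement of its left singular vectors with singular value above $\eta$.

Choose a smooth even function $\varphi$ with $0\le\varphi''\le1$, $|\varphi'|\le3$, and $\varphi(t)=t^2/2$ for $|t|\le2$. The spectral function
$$\Psi(M)=\sum_i\varphi(s_i(M)/\eta)$$
is smooth and convex (Lewis, 1995), and $\|\nabla\Psi\|\le3d/\eta$.

A small perturbation $E=QE\Pi$ of $M_m$ changes only the block on which $\varphi$ is quadratic. It therefore changes $\nabla\Psi$ by exactly $E/\eta^2$. Such directions are eigenvectors of the positive-semidefinite Hessian. Hence, for every $E$,
$$\nabla^2\Psi(M_m)[E,E]\ge\eta^{-2}\|QE\Pi\|^2.$$

Put $F(p)=\Psi(M_{m(p)})$. The chain rule and Gaussian integration by parts give
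$$\eta^{-2}\,\mathbb E\sum_\alpha\|QM_{\partial_\alpha m}\Pi\|^2\ \le\ \rho^{-1}\mathbb E\sum_\alpha\zeta_\alpha\partial_\alpha F-\mathbb E\sum_\alpha\langle\nabla\Psi,M_{\partial_\alpha^2m}\rangle\ \le\ B/\eta.$$
Combine Markov's inequality with (6). With probability at least $1-2\beta/3$,
$$\|QM_f\Pi\|^2\le B\eta\|f\|^2\qquad\text{for all }f\in\mathcal I.\tag{7}$$

*Step 3 (from one tensor to many invariants).* Let $\mathfrak b$ be the span of the right singular vectors of $M_m$ with singular value at most $\eta^2$. It is $G$-stable. Choose an orthonormal basis $\{X_a\}$ of $\mathfrak b$, and let $f\in\mathcal I$ be a unit vector orthogonal to $\mathfrak zm$.

Define $L_a\in\ker\Pi$ by $L_am=(I-Q)X_af$. Then $\|L_a\|\le k/\eta$. The assignment $X_a\mapsto L_a$ is $G$-equivariant, so $\sum_a[X_a,L_a]\in\mathfrak z$. Consequently
$$\sum_a\langle X_af,L_am\rangle=-\sum_a\langle f,[X_a,L_a]m\rangle-\sum_a\langle f,L_aX_am\rangle\ \le\ 0+k^2d^2\eta.$$
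The left side is $\sum_a\|(I-Q)X_af\|^2$. Adding (7), we obtain
$$\|Xf\|\le B\sqrt\eta\,\|f\|\qquad\text{for unit }X\in\mathfrak b\text{ and }f\in\mathcal I\cap(\mathfrak zm)^\perp.\tag{8}$$

*Step 4 (all invariants of degree at most $D$).* The commutant of $G$ is a sum of matrix algebras over $\mathbb R,\mathbb C,\mathbb H$, so $\dim\mathfrak z\le3\dim\mathcal S$. View $\mathcal S$ as the quadratic invariants. The space $U=\bigoplus_{j=0}^6|x|^{2j}\mathcal S$ has dimension greater than $2\dim\mathfrak z$.

Let $f_0\in\mathcal I_D(G)$ be homogeneous of norm one. Counting dimensions gives a unit $q\in U$ such that both $q$ and $qf_0$ are orthogonal to $\mathfrak zm$. Both belong to $\mathcal I$, because $k=D+14$.

For homogeneous $u$ with $\deg(qu)\le k$, Bombieri's inequality (Beauzamy et al., 1990), applied degree by degree, gives
$$2^{-k/2}\|q\|\|u\|\le\|qu\|\le\|q\|\|u\|.$$
Apply this and (8) to the identity $q\,Xf_0=X(qf_0)-f_0\,Xq$. It follows that $\|Xf_0\|\le B\sqrt\eta$ for every unit $X\in\mathfrak b$.

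Sum over a homogeneous orthonormal basis of $\mathcal I_D(G^+)\subset\mathcal I_D(G)$. Theorem 1 gives $\operatorname{dist}(X,\mathfrak h_D)\le B\sqrt\eta$. Fix $\eta=\Lambda^{-O(1)}$ so that this is at most $\varepsilon/2$.

*Step 5 (noise and sampling).* Let $\tilde m$ be the population moments of $h$. As polynomials in $u$, with $m_0=1$,
$$\tilde m_j=\sum_i\binom j{2i}(2i-1)!!\,\sigma^{2i}|u|^{2i}m_{j-2i}.$$
The inverse formula replaces $\sigma^2$ by $-\sigma^2$. Every generator annihilates $|u|^2$, so $\|Lm\|/B\le\|L\tilde m\|\le B\|Lm\|$. Chebyshev's inequality gives $\|\hat m-\tilde m\|\le BN^{-1/2}$, except with probability $\beta/3$.

A unit $L\in\mathfrak o(G)$ annihilates $\tilde m$. Its distance from $\hat{\mathfrak h}$ is thus at most $N^{1/4}\|L\hat m\|\le BN^{-1/4}$.

A unit $L\in\hat{\mathfrak h}$ satisfies $\|Lm\|\le BN^{-1/4}$. Its distance from $\mathfrak b$ is thus at most $BN^{-1/4}/\eta^2$.

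For a sufficiently large absolute $A$, both distances are at most $\varepsilon/2$. Step 4 and Theorem 2 complete the proof. ∎

*Proof of Corollary 1.* By Theorem 2, $\mathfrak o(G)$ is semisimple. Its Casimir on $\mathcal P_j$ has kernel $\mathcal I_j(G)$, and has gap at least $d^{-3}$ by Lemma 1. Diagonalize the difference of the two projectors on $\mathfrak{so}(d)$. The Laplacians then differ by at most $d^2$ terms $\mu X^\top X$, with $|\mu|\le\varepsilon$ and $\|X\|=1$. Each term has norm at most $j^2\varepsilon$ on $\mathcal P_j$. ∎

### A.6 Proof of Proposition 1

The polynomial $\operatorname{Re}(x_1\cdots x_n)$ is invariant under $G$ but not under $G'$, so the orbit algebras differ.

The multihomogeneous components of a $G$-invariant are invariant. A component of degree less than $n$ omits some coordinate. The group $G$ is transitive on the product of the remaining $n-1$ unit spheres, so that component depends only on the norms $|x_i|$. Thus $G$ and $G'$ have the same invariants, and hence the same orbit moments, below degree $n$.

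Take $C=2k\binom{d+k}{k}$ with $k=D+14$, equal weights, $w_0=0$, $\bar p_c=0$, $\rho=1/d$, and $\sigma=1$. Couple the two models using the same prototypes. With probability $1-o(1)$, every prototype lies in the unit ball.

On this event, let $m_j,m_j'$ be the two noiseless moment tensors, each of norm at most one. Expand the observation densities relative to the standard Gaussian in Hermite polynomials. Cauchy–Schwarz bounds their total variation distance by
$$\frac12\Big(\sum_{j\ge n}\frac{\|m_j-m_j'\|^2}{j!}\Big)^{1/2}\le\sqrt{2/n!}.$$
The distance between the $N$-sample laws is therefore at most $N\sqrt{2/n!}+o(1)$. ∎
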